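# Growing by Pruning: A Short Proof of the Optimal-Neuron Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can be widened during training by adding neurons that fit the part of the backpropagated signal that its current weights cannot follow. Verbockhaven, Rudkiewicz, Chevallier and Charpiat (2024) showed that one singular value decomposition gives the best such neurons, and that their gain is a sum of squared singular values. For convolutional layers, this sum is a lower bound on the gain. Existing proofs pass to a low-rank approximation problem, invoke the Eckart–Young theorem, and carry its solution back. We instead remove neurons one at a time. A single identity shows that any $k$ neurons can be reduced to $k-1$ at a cost of at most the $k$-th squared singular value, and that the proposed neurons pay exactly this cost. Convolutions require one more use of Cauchy–Schwarz. The proof uses no approximation theorem and no invertibility assumption.

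## 1 Introduction

**Choosing new neurons.** A method that grows a network has to decide which weights to give to the neurons it creates. GradMax (Evci et al., 2022) chooses them so that the next gradient is large. TINY (Verbockhaven et al., 2024) first subtracts from the desired update of a layer what the existing weights can achieve. The mean squared norm of the remainder is called the *expressivity bottleneck*, and new neurons are fitted to this remainder. The main result of that paper, its Proposition 3.2, gives the weights and their gain in closed form. The framework has since been extended to general acyclic graphs (Douka et al., 2025) and applied to convolutional EEG decoders (Mounir et al., 2026).

**Reduced-rank regression.** For fully connected layers, the fitting problem is a reduced-rank regression (Izenman, 1975). The original proof for TINY assumes that the second-moment matrix of the activities is invertible. Solutions without this assumption are given by Friedland and Torokhti (2007) and Xiang et al. (2012). The closest work to ours is that of Rudkiewicz and Verbockhaven (2026), who prove the fully connected TINY formula for singular matrices as well. All these arguments leave the optimality step to the theorem of Eckart and Young (1936).

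**Convolutions.** The regression results do not give the convolutional statement. The only proof of it that we know is the original one, which uses four auxiliary lemmas and again assumes invertibility. We keep its matrices, and its idea of bounding a squared trace by a rank times a squared norm.

**Dimension counting.** A $k$-dimensional space contains a unit vector orthogonal to any $k-1$ given vectors. This observation drives the textbook induction for best-fit subspaces (Blum, Hopcroft and Kannan, 2020, Chapter 3), a result which is a form of the maximum principle of Fan (1949). We borrow that induction. Our point is that it can be run directly on the weights of the new neurons, which makes the reductions built around it unnecessary.

In this article, we:

- compute the cost of removing one neuron;
- derive from this one identity both the gain of the TINY neurons and their optimality;
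- treat fully connected and convolutional layers together, for activities of any rank.

## 2 Main concepts

### 2.1 Notations

We write $\langle A,A'\rangle=\operatorname{Tr}(A^TA')$, and $\|\cdot\|$ for the associated norm.

Fix a minibatch of $n$ samples. Neurons are added to layer $l-1$. They read the post-activations of layer $l-2$ and modify the $C$ output channels of layer $l$. A *position* $p$ is a sample in the fully connected case, and a pair (sample, output pixel) in the convolutional case. The data are:

- a matrix $B_p\in\mathbb R^{q\times s}$ of input activities for each position $p$;
- a target $Y=(Y_{m,p})$, indexed by output channels and positions.

For a fully connected layer, $q=1$ and $B_p$ is the row vector $b_{l-2}(x_p)^T$. For a convolutional layer, the rows of $B_p$ are input patches (Appendix A). In TINY, $Y$ is the projected desired update $V^l_{\mathrm{goal},\mathrm{proj}}$. Here $Y$ and the $B_p$ may be arbitrary.

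A neuron has input weights $\alpha\in\mathbb R^s$ and output weights $\omega\in\mathbb R^{qC}$, the latter made of one block of length $q$ per output channel. To a family of $K$ neurons we attach the matrix

$$F=\sum_{k=1}^K\alpha_k\omega_k^T=\begin{pmatrix}F_1&\cdots&F_C\end{pmatrix},\qquad F_m\in\mathbb R^{s\times q},$$

whose rank is at most $K$. With the activation function linearized, as in TINY, the family changes the pre-activations of layer $l$ by

$$V(F)_{m,p}=\sum_{k=1}^K\omega_{k,m}^TB_p\,\alpha_k=\operatorname{Tr}(B_pF_m).\tag{1}$$

Following Verbockhaven et al. (2024), set $r=\min(q,s)$ and

$$S=\frac rn\sum_pB_p^TB_p,\qquad N_m=\frac1n\sum_pY_{m,p}B_p^T,\qquad N=\begin{pmatrix}N_1&\cdots&N_C\end{pmatrix}.$$

For a fully connected layer with activity matrix $B\in\mathbb R^{s\times n}$, these are $S=\frac1nBB^T$ and $N=\frac1nBY^T$.

Let $S^{-1/2}$ be the pseudoinverse of the positive semidefinite square root $S^{1/2}$. Take a singular value decomposition

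$$M:=S^{-1/2}N=\sum_{k=1}^R\lambda_ku_kv_k^T,\qquad\lambda_1\geqslant\dots\geqslant\lambda_R>0.$$

For $k>R$ we put $\lambda_k=0$ and $v_k=0$.

### 2.2 Approach

**Removing a neuron.** Any unit vector $w\in\mathbb R^{qC}$ splits $F$ into a single neuron $(Fw,w)$ and a remainder $F-Fww^T$. The two parts have orthogonal row spaces, so their contributions add. The single neuron is a linear combination of the original ones and need not be one of them.

**Choosing which one.** If $F$ has rank $k$, its row space contains a direction orthogonal to $v_1,\dots,v_{k-1}$. A neuron with that output direction contributes at most $\lambda_k^2$. Removing it and repeating bounds the contribution of the whole family.

## 3 Reducing expressivity bottlenecks

All proofs for this section are in Appendix C.

**Definition (Bottleneck after growth).** The bottleneck left by a family with matrix $F$ is

$$\Psi(F)=\frac1n\|V(F)-Y\|^2,$$

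and the *gain* of the family is $\Psi(0)-\Psi(F)$.

The neuron addition problem of TINY is to minimize $\Psi$ over the number of neurons and their weights. The value $\Psi(0)$ is the bottleneck before growth, written $\Psi^l_\theta$ in Appendix C.2 of Verbockhaven et al. (2024).

### 3.1 Cost of removing one neuron

Define the *score*

$$G(F)=2\langle F,N\rangle-\langle F,SF\rangle.$$

The first lemma is the only place where the type of layer matters.

**Lemma 3.1.** *For every $F$, we have $\Psi(F)\leqslant\Psi(0)-G(F)$, with equality for fully connected layers.*

**Lemma 3.2.** *For every $F$ and every unit vector $w$,*

$$G(F)=G(F-Fww^T)+\|Mw\|^2-\|S^{1/2}Fw-Mw\|^2.\tag{2}$$

### 3.2 Best neurons to add

For $1\leqslant k\leqslant R$ and $0\leqslant K\leqslant R$, let

$$\alpha_k^*=\sqrt{\lambda_k}\,S^{-1/2}u_k,\qquad\omega_k^*=\sqrt{\lambda_k}\,v_k,\qquad F_K^*=\sum_{k=1}^K\alpha_k^*\omega_k^{*T}.$$

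**Proposition 3.3** (Verbockhaven et al., 2024, Proposition 3.2)**.** *Let $0\leqslant K\leqslant R$.*

- *For a fully connected layer, the neurons $(\alpha_k^*,\omega_k^*)_{k\leqslant K}$ minimize $\Psi$ among all families of $K$ neurons, and*
$$\Psi(F_K^*)=\Psi(0)-\sum_{k=1}^K\lambda_k^2.\tag{3}$$
*The optimal number of neurons is $K^*=R$: the matrix $F_R^*$ minimizes $\Psi$ over families of all sizes, and no family of fewer than $R$ neurons does.*

- *For a convolutional layer, the same neurons minimize the upper bound $\Psi(0)-G$ among all families of $K$ neurons, and (3) holds with $\leqslant$.*

Two remarks follow. First, for a fully connected layer with $B=\sqrt n\,I$, we have $S=I$ and $\Psi(F)=\|F-N\|^2$. The Eckart–Young theorem in Frobenius norm is therefore a special case of what we prove.

Second, for both types of layer,

$$\frac1n\langle V(F_K^*),Y\rangle=\langle F_K^*,N\rangle=\sum_{k=1}^K\lambda_k\,u_k^TMv_k=\sum_{k=1}^K\lambda_k^2.$$

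This is the scalar product used in the first-order loss analysis of TINY. Its value is exact even when (3) is only an inequality.

## 4 About optimality for convolutional layers

The second part of Proposition 3.3 is what the original proof establishes for convolutions when $S$ is invertible. One may ask whether it can be strengthened to equality in (3), or to optimality for $\Psi$ itself. Both fail.

Take two $2\times2$ images with two channels, a $1\times1$ input kernel without bias, and a $2\times2$ output kernel with one output channel and no padding. Then $n=s=r=2$, $q=4$, and each image has one position. Let image $p$ equal $1$ at the first pixel of channel $p$, and $0$ elsewhere. Thus $B_p=e_1\varepsilon_p^T$, where $(e_i)$ and $(\varepsilon_p)$ are the standard bases of $\mathbb R^4$ and $\mathbb R^2$.

Take $Y=(1,-1)$. This is a valid projected update whenever the existing channels agree on the two images. We find

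$$S=I,\qquad F_1^*=N=\tfrac12(\varepsilon_1-\varepsilon_2)e_1^T,\qquad\lambda_1^2=\tfrac12,\qquad V(F_1^*)=\tfrac12Y.$$

Hence $\Psi(F_1^*)=\frac14$, while $\Psi(0)-\lambda_1^2=\frac12$ and $\Psi(2F_1^*)=0$.

## 5 Conclusion

The optimal-neuron formula follows from using identity (2) twice. Along $v_k$, it gives the contribution of the $k$-th TINY neuron. Along a direction orthogonal to $v_1,\dots,v_{k-1}$, it shows that no competing family has a higher score. Singular activity matrices, such as those caused by inactive or duplicated neurons, need no separate treatment for either type of layer.

## References

- A. Blum, J. Hopcroft and R. Kannan. *Foundations of Data Science*. Cambridge University Press, 2020.
- S. Douka, M. Verbockhaven, T. Rudkiewicz, S. Rivaud, F. P. Landes, S. Chevallier and G. Charpiat. Growth strategies for arbitrary DAG neural architectures. arXiv:2501.12690, 2025.
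- C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1(3):211–218, 1936.
- U. Evci, B. van Merriënboer, T. Unterthiner, M. Vladymyrov and F. Pedregosa. GradMax: Growing neural networks using gradient information. arXiv:2201.05125, 2022.
- K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proceedings of the National Academy of Sciences*, 35:652–655, 1949.
- S. Friedland and A. Torokhti. Generalized rank-constrained matrix approximations. *SIAM Journal on Matrix Analysis and Applications*, 29(2):656–659, 2007.
- A. J. Izenman. Reduced-rank regression for the multivariate linear model. *Journal of Multivariate Analysis*, 5(2):248–264, 1975.
- A. Mounir, S. Douka, A. H. Caillet, B. Aristimunha and S. Chevallier. Neuron-level architecture growth: A controlled evaluation for EEG time-series decoding. arXiv:2609.33880, 2026.
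- T. Rudkiewicz and M. Verbockhaven. On reduced rank regression. arXiv:2610.26051, 2026.
- M. Verbockhaven, T. Rudkiewicz, S. Chevallier and G. Charpiat. Growing tiny networks: Spotting expressivity bottlenecks and fixing them optimally. *Transactions on Machine Learning Research*, 2024. arXiv:2405.19816.
- S. Xiang, Y. Zhu, X. Shen and J. Ye. Optimal exact least squares rank minimization. *Proceedings of KDD*, 480–488, 2012.

---

**Appendix outline**

- Appendix A puts convolutional layers in the form (1).
- Appendix B compares our proof with earlier ones.
- Appendix C contains the complete proof.

## A Theoretical details for Part 2

Suppose layer $l-2$ has $C_-$ channels, and the two convolutions have kernels of sizes $d\times d$ and $d_+\times d_+$. Put $s=C_-d^2$ and $q=d_+^2$.

An output position $p$ reads $q$ pixels of the intermediate image, and each of these is computed from a patch of $s$ input values. Let the rows of $B_p$ be these patches, with a zero row for an intermediate pixel that belongs to the zero padding.

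A new channel with flattened kernel $\alpha_k$ takes the values $B_p\alpha_k$ on these $q$ pixels. It therefore adds $\omega_{k,m}^TB_p\alpha_k$ to output channel $m$, which gives (1). For $p=(i,j)$, the matrix $B_p$ is the one written $B^t_{i,j}$ by Verbockhaven et al. (2024).

## B Theoretical comparison with other proofs

### B.1 Fully connected layers

Earlier proofs have three stages.

1. **Reduce to matrix approximation.** Verbockhaven et al. (2024) and Rudkiewicz and Verbockhaven (2026) do this through $S^{1/2}$. Friedland and Torokhti (2007) use a singular value decomposition of the data and a block decomposition.
2. **Apply Eckart–Young.** The proof of that theorem in Blum et al. (2020) first finds best-fit subspaces by induction, then passes from subspaces to matrices.
3. **Return to the weights.** The original proof assumes that $S$ is invertible at this point. Rudkiewicz and Verbockhaven use a separate lemma on the transfer of minimizers, their Lemma 2. Friedland and Torokhti invert the nonzero blocks.

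We keep only a completion of the square and the induction inside stage 2. The variable remains $F$ throughout, so there is no second minimization problem, no passage through best-fit subspaces and no minimizer to transfer.

### B.2 Convolutional layers

The original proof expands the objective over neurons, channels and pixels. It regroups and bounds the terms with four auxiliary lemmas, one of which uses a further singular value decomposition. We replace them by Cauchy–Schwarz against a projector, in (4) below.

## C Proofs of Part 3

The matrix $S^{1/2}S^{-1/2}$ is the orthogonal projector onto $\operatorname{Im}S$. It fixes each $u_k$, since $u_k\in\operatorname{Im}M\subseteq\operatorname{Im}S$. It also fixes the columns of $N$: if $Sz=0$, then $\sum_p\|B_pz\|^2=0$, so $N^Tz=0$. In particular, $N=S^{1/2}M$.

### C.1 Lemma 3.1

*Proof.* By (1) and the definition of $N$, we have $\frac1n\langle V(F),Y\rangle=\langle F,N\rangle$.

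Let $P_p$ be the orthogonal projector onto $\operatorname{Im}B_p$, so that $\|P_p\|^2=\operatorname{rank}B_p\leqslant r$. By Cauchy–Schwarz,

$$\frac1n\|V(F)\|^2=\frac1n\sum_{m,p}\langle P_p,B_pF_m\rangle^2\leqslant\frac rn\sum_{m,p}\|B_pF_m\|^2=\langle F,SF\rangle.\tag{4}$$

For a fully connected layer, $r=1$ and $V(F)_{m,p}$ is the scalar $B_pF_m$, so (4) is an equality. Expanding $\frac1n\|V(F)-Y\|^2$ gives the lemma. ∎

### C.2 Lemma 3.2

*Proof.* Put $\alpha=Fw$ and $F'=F-\alpha w^T$. Since $F'w=0$, the cross term $\langle F',S\alpha w^T\rangle=(F'w)^TS\alpha$ vanishes. Using $N=S^{1/2}M$, we get

$$G(F)-G(F')=2\alpha^TNw-\alpha^TS\alpha=\|Mw\|^2-\|S^{1/2}\alpha-Mw\|^2.\qquad∎$$

### C.3 Proposition 3.3

*Proof.* **The proposed neurons.** For $1\leqslant k\leqslant R$, apply (2) with $F=F_k^*$ and $w=v_k$. Then $F-Fww^T=F_{k-1}^*$ and $S^{1/2}Fw=\lambda_ku_k=Mw$. Hence $G(F_k^*)=G(F_{k-1}^*)+\lambda_k^2$, and

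$$G(F_K^*)=\lambda_1^2+\dots+\lambda_K^2.\tag{5}$$

**Arbitrary neurons.** Let $F$ have rank $k\geqslant1$. Its row space has dimension $k$, so it contains a unit vector $w$ orthogonal to $v_1,\dots,v_{k-1}$. By (2),

$$G(F)-G(F-Fww^T)\leqslant\|Mw\|^2=\sum_{j\geqslant k}\lambda_j^2\,(v_j^Tw)^2\leqslant\lambda_k^2.$$

The row space of $F-Fww^T$ is the orthogonal complement of $w$ in that of $F$, so this matrix has rank $k-1$. By induction on the rank, starting from $G(0)=0$, for every $K\geqslant0$,

$$\operatorname{rank}F\leqslant K\quad\Longrightarrow\quad G(F)\leqslant\lambda_1^2+\dots+\lambda_K^2.\tag{6}$$

**Conclusion.** By (5) and (6), $F_K^*$ maximizes $G$ among families of $K$ neurons. The bound in (6) increases strictly up to $K=R$ and is constant afterwards. So $F_R^*$ maximizes $G$ over all families, and no family of fewer than $R$ neurons does. Lemma 3.1 turns these statements into the two parts of the proposition. ∎
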